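# The Small-Window Limit of the Averaged Local Concordance Coefficient for Separable Gaussian Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two large images can be compared by estimating a concordance correlation coefficient in many non-overlapping windows and averaging the results. We ask what this average measures when a fixed scene is recorded at increasing resolution and each window keeps the same number of pixels. The images follow a nondegenerate bivariate Gaussian field with a separable Matérn or Wendland covariance, and the local coefficients include Lin's penalty for unequal means. For a class of equivariant local estimators, the average tends to zero whatever the true concordance. After rescaling, it converges to a functional of the set where the two images are equal: a multiple of a local time for rough fields, and a line integral for differentiable ones. For Lin's sample coefficient and independent Matérn images of smoothness $\nu<1$, we find two transitions. With windows of side $w$, the average has order $w^{3\nu}$ for $\nu<2/5$, order $w^{1+\nu/2}$ for $2/5<\nu<2/3$, and order $w^{2-\nu}$ for $\nu>2/3$. The limit is mixed normal in the middle range. In the outer ranges it is a nonconstant function of the scene.

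## 1. Introduction

Method comparison studies often summarize the agreement between two instruments by the concordance correlation coefficient (CCC) of Lin (1989). Vallejos et al. (2020) extended it to random fields, calling the result the spatial CCC (SCCC). Other spatial indices were developed by Acosta et al. (2024) and Vallejos et al. (2025), and Vallejos (2026) reviewed the area. In image processing, Marchetti and Santin (2022) studied a continuous version of the structural similarity index, which is also computed from local moments.

For large images, Vallejos et al. (2020) proposed averaging the SCCCs of non-overlapping windows. They obtained asymptotic normality for a fixed number of independent, growing windows. Their application lies at the other extreme, with thousands of windows of $12\times12$ pixels. There the local approach gave about one-third of the CCC of the whole images. To our knowledge, the behavior of the average in this regime has not been studied.

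The closest mathematical work concerns high-frequency approximations of the local time of a process on the line. Jacod (1998) treated diffusions. For fractional Brownian motion, Jeganathan (2004, 2008) obtained laws of large numbers and mixed normal limits for functions of the level. Podolskij and Rosenbaum (2018) proved a law of large numbers for functions of the level and one increment, and Jaramillo et al. (2021) found limits involving derivatives of the local time. In the plane, Berzin and Wschebor (1993) approximated local times through level curves of smoothed fields. These results do not cover the averaged concordance, which is a nonlinear function of one level and of the increments of two planar fields.

Here we show that, for separable Gaussian models, the average is governed by the set where the images coincide (Theorem 1). For Lin's sample coefficient and independent Matérn images with $\nu<1$, the leading term cancels, and we determine what replaces it when $\nu\notin\{2/5,2/3\}$ (Theorem 2). The mixed normal limit is proved by conditioning on the coarse scales of the field, which reduces it to calculations for pairs of windows. A worked example and some open problems close the paper.

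## 2. Preliminaries and Notation

Let $Z(s)=(X(s),Y(s))^\top$, $s\in\mathbb R^2$, be a stationary Gaussian field with mean $(\mu_1,\mu_2)^\top$ and covariance
$$C(h)=\Sigma\,R(\|h\|),\qquad \Sigma=\begin{pmatrix}\sigma_1^2&\rho_{12}\sigma_1\sigma_2\\ \rho_{12}\sigma_1\sigma_2&\sigma_2^2\end{pmatrix},\tag{1}$$
where $\Sigma$ is positive definite. For some $a>0$, the function $R$ is either the Matérn correlation
$$R(r)=\mathcal M_\nu(ar),\qquad \mathcal M_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu),\quad \nu>0,$$
or the Wendland correlation $R(r)=(1+qar)(1-ar)_+^q$ with $q\ge7/2$. Matérn models with $\nu\le1$ are called *rough*. The other models have $C^1$ paths and are called *smooth*. The SCCC is
$$\rho^c(h)=\frac{2\rho_{12}\sigma_1\sigma_2R(\|h\|)}{\sigma_1^2+\sigma_2^2+(\mu_1-\mu_2)^2}.\tag{2}$$

Put $V=X-Y$, let $f$ be the density of $V(s)$, and let $D=[0,1]^2$. The local time of $V$ at zero (Geman and Horowitz, 1980) is
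$$L=\lim_{\delta\to0}\frac{\operatorname{area}\{s\in D:|V(s)|\le\delta\}}{2\delta}.$$
The limit exists in $L^2$ by Lemma 1 below, and $\mathbb EL=f(0)>0$.

Divide $D$ into $p=N^2$ square windows with side $w=1/N$ and centers $s_i$. Fix $k\ge3$ and put $m=k^2$. The pixels of window $i$ are the points $s_i+wu$, where
$$u\in U=\{(j-\tfrac12)/k-\tfrac12:\ j=1,\dots,k\}^2.$$
All limits are taken as $w\to0$. Define
$$\epsilon=\begin{cases}w^\nu,&\nu<1,\\ w\sqrt{\log(1/w)},&\nu=1,\\ w,&\text{smooth models}.\end{cases}$$
For some $c_R>0$, the ratio $\{1-R(wr)\}/\epsilon^2$ tends to $c_Rr^{2\nu}$ in the first case and to $c_Rr^2$ in the others.

Let $\bar V_i$ be the mean of $V$ over the pixels of window $i$. Let $\xi_i=(\xi_i^X,\xi_i^Y)$ contain the pixel values of the two images, minus their window means, divided by $\epsilon$. Thus $\xi_i\in\mathcal E^2$, where $\mathcal E=\{e\in\mathbb R^U:\sum_ue_u=0\}$. Its law is $\mathcal N(0,\Sigma\otimes\Omega_w)$, and $\Omega_w$ converges to a matrix $\Omega$. We write $\xi$ for a vector with the limit law.

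For $\nu<1$, $\Omega$ is nonsingular on $\mathcal E$, because $\|u-u'\|^{2\nu}$ is strictly conditionally negative definite. In the other cases $\xi$ is a *planar array* $(u^\top z_1,u^\top z_2)_{u\in U}$, whose slopes $(z_1,z_2)$ have a Gaussian density on $\mathbb R^4$.

## 3. The Averaged Local Coefficient and its Properties

We first describe the local estimators to be averaged.

**Definition 1.** An *equivariant local coefficient* has the form
$$\widehat\rho^{\,c}_i=\psi(\bar V_i/\epsilon,\xi_i),\qquad \psi(x,\xi)=\frac{A(\xi)}{B(\xi)+\{x+M(\xi)\}^2}.\tag{3}$$
Here $A,B,M$ are measurable and positively homogeneous of degrees $2,2,1$, and
$$|A|\le B\le C\|\xi\|^2,\qquad |M|\le C\|\xi\|.$$
Unless the model is Matérn with $\nu<1$, we also require $A,B,M$ to be continuous at almost every planar array. The *averaged coefficient* is $\widehat\rho_1=p^{-1}\sum_i\widehat\rho^{\,c}_i$.

By homogeneity, $\epsilon$ cancels from (3). We use the convention $0/0=0$. There are two main examples.

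1. *Lin's sample coefficient* has $A=2m^{-1}\sum_u\xi^X_u\xi^Y_u$, $B=m^{-1}\|\xi\|^2$ and $M=0$.

2. *Maximum likelihood (ML).* Fit a separable model with two free means in each window, with its correlation parameters restricted to a compact set in pixel units. Evaluate (2) at a lag fixed in pixels. The profile likelihood depends only on the centered data, and rescaling the data does not change its maximizers, among which we choose by a fixed rule. The generalized least squares formulas then give (3). The bounds hold because the working correlation matrices form a compact set of positive definite matrices. The continuity condition, when required, holds if the maximizer is unique for almost every planar array.

Put $G=A/\sqrt B$ and $\kappa=\pi\,\mathbb EG(\xi)$. These quantities arise from the identity
$$\int_{\mathbb R}\psi(x,\xi)\,dx=\pi G(\xi).\tag{4}$$

**Theorem 1.** *Under model (1), every equivariant local coefficient satisfies the following limits in $L^2$.*

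*(a) For rough models, $\widehat\rho_1/\epsilon\to\kappa L$.*

*(b) For smooth models,*
$$\frac{\widehat\rho_1}{w}\to\pi\int_{\mathcal Z}\frac{G(\xi(s))}{\|\nabla V(s)\|}\,\mathcal H^1(ds),$$
*where $\mathcal Z=\{s\in D:V(s)=0,\ \nabla V(s)\ne0\}$, $\mathcal H^1$ is length, and $\xi(s)$ is the planar array with slopes $\nabla X(s)$ and $\nabla Y(s)$.*

*In both cases the limit has mean $\kappa f(0)$ and vanishes with positive probability. For Lin's sample coefficient, $\kappa$ has the sign of $\rho_{12}$.*

*Proof.* See the Appendix.

The theorem has the following consequences.

1. The average tends to zero, although the true coefficient $\rho^c(0)$ is the same in every window and may be arbitrarily close to one.

2. If $\kappa\neq0$, the rescaled limit is nonconstant. No deterministic factor therefore makes $\widehat\rho_1$ converge to a nonzero constant.

3. For Lin's sample coefficient, with $v_k=(k^2-1)/(12k^2)$, the limit in (b) is
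$$2\pi\sqrt{v_k}\int_{\mathcal Z}\frac{\nabla X^\top\nabla Y}{\sqrt{\|\nabla X\|^2+\|\nabla Y\|^2}\;\|\nabla X-\nabla Y\|}\,d\mathcal H^1 .$$
Agreement between the gradients counts only along the curves where the intensities are equal.

## 4. Inference

To test for zero concordance, we need the behavior of $\widehat\rho_1$ when $\rho_{12}=0$. In this section we use Lin's sample coefficient and a Matérn model with $\nu<1$, so that the limit in Theorem 1(a) is zero.

Consider two independent fractional Brownian fields with semivariograms $\sigma_j^2c_R\|h\|^{2\nu}$, $j=1,2$. For $n\in\mathbb Z^2$, let $\xi^{(n)}$ be their centered values on $n+U$. Let $\Delta_n$ be the mean of their difference over $n+U$ minus its mean over $U$. Define
$$c_n=\int_{\mathbb R}\mathbb E\big[\psi(x,\xi^{(0)})\,\psi(x+\Delta_n,\xi^{(n)})\big]\,dx .$$
For smooth compactly supported $g=(g_1,g_2)$, let $\mathbb E_g$ denote expectation when $g$ is added to the mean of $Z$. A square-integrable function of $Z$ is determined by these expectations, since the corresponding Cameron–Martin densities span a dense subspace of $L^2$.

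**Theorem 2.** *Let (1) be a Matérn model with $\nu<1$ and $\rho_{12}=0$, and use Lin's sample coefficient in each window.*

*(a) If $\nu<2/5$, then $w^{-3\nu}\widehat\rho_1$ converges in $L^2$ to a nonconstant variable $\Xi_1$. For a constant $\kappa_1>0$,*
$$\mathbb E_g\Xi_1=-\kappa_1\int_Df''(g_2-g_1)\,ds.$$

*(b) If $2/5<\nu<2/3$, then $\tau^2=\sum_{n\in\mathbb Z^2}c_n$ converges absolutely, $\tau^2>0$, and*
$$w^{-1-\nu/2}\,\widehat\rho_1\xrightarrow{\ \mathcal D\ }\tau\sqrt L\;\mathcal N,$$
*where $\mathcal N$ is standard normal and independent of $Z$. The convergence is stable, that is, joint with any random variable determined by $Z$.*

*(c) If $2/3<\nu<1$, then $w^{\nu-2}\widehat\rho_1$ converges in $L^2$ to a nonconstant variable $\Xi_2$. For a constant $\kappa_2>0$,*
$$\mathbb E_g\Xi_2=\kappa_2\int_Df(g_2-g_1)\,\nabla g_1^\top\nabla g_2\,ds.$$

*Proof.* See the Appendix.

Formally, with $\delta_0$ the Dirac mass,
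$$\Xi_1=-\kappa_1\int_D\delta_0''(V)\,ds,\qquad \Xi_2=\kappa_2\int_D\delta_0(V)\,\nabla X^\top\nabla Y\,ds.$$
The first is a second derivative of the local time, an object that also appears on the line in Jaramillo et al. (2021). If $\mu_1=\mu_2$, then $\mathbb E\Xi_1>0$, so very rough independent images show a positive bias as large as the fluctuations. The second measures the alignment of the two gradients on the set $\{X=Y\}$, although neither field is differentiable.

Now consider the statistic
$$T=\sum_i\widehat\rho^{\,c}_i\Big/\Big\{\sum_i(\widehat\rho^{\,c}_i)^2\Big\}^{1/2},$$
which standardizes the sum as if the windows were independent. Lemma 1 gives $w^{2-\nu}\sum_i(\widehat\rho^{\,c}_i)^2\to c_0L$, with $c_0>0$. In case (b), conditionally on $\{L>0\}$, it follows that $T\to\mathcal N(0,\tau^2/c_0)$. This variance depends only on $\nu$, $k$ and $\sigma_1/\sigma_2$. In cases (a) and (c), $|T|\to\infty$ in probability on the event $\{\Xi_j\neq0\}$. There the asymptotic false rejection probability is at least $\mathbb P(\Xi_j\ne0)>0$ for every fixed critical value.

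## 5. An Example

Take the Wendland model with $\mu_1=\mu_2$, $\sigma_1=\sigma_2=1$ and $\rho_{12}=\rho$, so that $\rho^c(0)=\rho$. Each partial derivative of $X$ and $Y$ has variance $\lambda=a^2q(q+1)$. Since $X+Y$ and $X-Y$ are independent, Lin's sample coefficient has
$$G(\xi)\overset{\mathcal D}{=}\sqrt{\lambda v_k\,\chi^2_4}\;\frac{\rho+\Upsilon}{\sqrt{1+\rho\Upsilon}},$$
where $\Upsilon$ is uniform on $(-1,1)$ and independent of the $\chi_4^2$ variable. Also $f(0)=\{4\pi(1-\rho)\}^{-1/2}$. Integrating and writing $t=\sqrt{1-\rho^2}$, we obtain
$$\lim_{w\to0}\frac{\mathbb E\widehat\rho_1}{aw}=\frac\pi4\sqrt{q(q+1)v_k}\;\frac{\rho\,(2+3t)}{(1+t)^{3/2}\sqrt{1-\rho}} .$$
Here $aw$ is the ratio of the window side to the range. For $k=12$, $q=5$ and $\rho=0.25$, the right side is about $0.63$. When the window is one-tenth of the range, the leading term of $\mathbb E\widehat\rho_1$ is thus about a quarter of the true concordance.

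## 6. Discussion

In a small window the variances are of order $\epsilon^2$, whereas the squared difference of the means is usually of order one. Only the windows close to $\{X=Y\}$ have an appreciable local coefficient. Theorem 1 shows that this effect alone can place the average far below the true concordance, even under exact stationarity. A gap like the one reported by Vallejos et al. (2020) therefore need not mean that the global CCC overstates agreement. We have not reanalyzed their images.

The mean term in (2) is essential to our results. It belongs to the definition of the SCCC, and the application in Vallejos et al. (2020) fits two means per window, but their displayed local formula is the one for equal means. If the term is deleted and $\nu<1$, the summands $A/B$ are bounded and asymptotically independent at distinct locations. Their average then converges to the constant $\mathbb E[A(\xi)/B(\xi)]$, but it no longer responds to differences in brightness.

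## 7. Future Work

Theorem 2 leaves out $\nu=2/5$ and $\nu=2/3$. At these values, inequality (A.5) gives $\mathbb E\widehat\rho_1^{\,2}=O(w^{2+\nu}\log(1/w))$, but we have not proved a limit law. The null limit at $\nu=1$ and the analogue of Theorem 2 for local ML estimators also remain open. Nonseparable models, in which the cameras produce different degrees of smoothness, would be a natural next step.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $w$, and $i(s)$ is the index of the window containing $s$. We abbreviate $\widehat\rho^{\,c}_i$ to $\psi_i$.

### A Normal Approximation under Local Dependence

We use the following form of the argument of Stein (1972) and Tikhomirov (1980). Let centered variables $Y_i$ be indexed by a finite graph with degrees at most $d$. Suppose that disjoint subfamilies are independent whenever no edge joins them. If $S=\sum_iY_i$ has variance $\sigma^2$ and characteristic function $\varphi$, then
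$$|\varphi(t)-e^{-t^2\sigma^2/2}|\le C_d\,|t|^3\sum_i\mathbb E|Y_i|^3.\tag{A.1}$$
Indeed, let $S_i$ and $S_i^*$ be the sums over vertices within distance one and two of $i$. Then $Y_i$ is independent of $S-S_i$, and $Y_iS_i$ is independent of $S-S_i^*$. Expanding each $\mathbb E[Y_ie^{\mathrm itS}]$ and using Hölder's inequality gives
$$|\varphi'(t)+t\sigma^2\varphi(t)|\le C_d\,t^2\sum_i\mathbb E|Y_i|^3.$$
Integration yields (A.1).

### Proof of Theorem 1

The first lemma is a second-moment argument of Kac–Rice type (Azaïs and Wschebor, 2009). Its main application is to the increments
$$\eta_i=\big(\{Z(s_i+wu)-Z(s_i)\}/\epsilon\big)_{u\in U\setminus\{0\}}.\tag{A.2}$$

**Lemma 1.** *Let $\eta_i$ be centered vectors of fixed dimension, jointly Gaussian with $Z$, with a common law that converges to the law $P_\eta$ of a vector $\eta$. Let $\Psi$ be continuous $(dx\otimes P_\eta)$-almost everywhere, with*
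$$|\Psi(x,\eta)|\le C(1+\|\eta\|)^4/(1+x^2).$$
*Put $\gamma(\eta)=\int\Psi(x,\eta)\,dx$ and $S_w=(\epsilon p)^{-1}\sum_i\Psi(V(s_i)/\epsilon,\eta_i)$.*

*(a) Suppose that $\sup_{i,t}\|\operatorname{cov}(\eta_i,V(t))\|\to0$ and that $\operatorname{cov}(\eta_{i(s)},\eta_{i(t)})\to0$ for $s\ne t$. Then $S_w\to L\,\mathbb E\gamma(\eta)$ in $L^2$. If $P_\eta$ is nonsingular, measurability of $\Psi$ can replace continuity.*

*(b) For a smooth model and the vectors (A.2), put $\eta(s)=(u^\top\nabla Z(s))_u$. Then the following limits exist in $L^2$ and are equal:*
$$\lim_{w\to0}S_w=\lim_{\delta\to0}\frac1{2\delta}\int_D1\{|V(s)|\le\delta\}\,\gamma(\eta(s))\,ds=:L[\gamma].$$

*Proof.* Let $\gamma_s=\mathbb E\gamma(\eta)$ in (a) and $\gamma_s=\gamma(\eta(s))$ in (b). Define
$$F_w(s)=\epsilon^{-1}\Psi(V(s_{i(s)})/\epsilon,\eta_{i(s)}),\qquad H_\delta(s)=(2\delta)^{-1}1\{|V(s)|\le\delta\}\gamma_s,$$
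so that $S_w=\int_DF_w$.

Let $f_{s,t}$ be the density of $(V(s),V(t))$. Since $R\ge0$ and $1-R(r)\ge cr^2$ for $r\le2$, its covariance determinant is at least $c\|s-t\|^2$. Let $\zeta$ be a centered vector, jointly Gaussian with this pair, with bounded dimension and covariance. Conditioning on the pair reduces the covariance of $\zeta$. The conditional mean has norm at most $C\|z\|$, where $z$ is the standardized value of the pair. The factor $e^{-\|z\|^2/2}$ in the density absorbs powers of $\|z\|$, so
$$f_{s,t}(y)\,\mathbb E\big[(1+\|\zeta\|)^8\mid(V(s),V(t))=y\big]\le C/\|s-t\|.\tag{A.3}$$
The analogous bound at one site is $C$.

Integrating these bounds against the envelope of $\Psi$ gives $\mathbb EF_w(s)^2\le C/\epsilon\le C/w$. For distinct windows it gives $\mathbb E|F_w(s)F_w(t)|\le C/\|s_{i(s)}-s_{i(t)}\|$. Treating $H_\delta$ in the same way, we obtain
$$\mathbb E|F_w(s)F_w(t)|+\mathbb E|H_\delta(s)H_{\delta'}(t)|\le \frac C{\|s-t\|},\qquad \mathbb E|F_w(s)H_\delta(t)|\le\frac C{\|s_{i(s)}-t\|}.$$
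These majorants are bounded in $L^{3/2}(D^2)$, hence uniformly integrable.

Fix $s\neq t$ and write $i=i(s)$, $j=i(t)$. For small $w$,
$$\mathbb EF_w(s)F_w(t)=\iint f_{s_i,s_j}(\epsilon x,\epsilon x')\,\mathbb E\big[\Psi(x,\eta_i)\Psi(x',\eta_j)\mid V(s_i)=\epsilon x,\ V(s_j)=\epsilon x'\big]\,dx\,dx'.$$
In (a), the conditional law of $(\eta_i,\eta_j)$ tends to $P_\eta\otimes P_\eta$, and it does so in total variation if $P_\eta$ is nonsingular. In (b), it tends to the law of $(\eta(s),\eta(t))$ given $V(s)=V(t)=0$. The marginals of this law are absolutely continuous with respect to $P_\eta$. Indeed, $R$ has a spectral density, so $(\nabla Z(s),V(s),V(t))$ is nonsingular.

Dominated convergence, justified by (A.3), gives the limit
$$f_{s,t}(0,0)\,\mathbb E[\gamma_s\gamma_t\mid V(s)=V(t)=0].$$
The same calculation gives this limit for $\mathbb EF_w(s)H_\delta(t)$ and $\mathbb EH_\delta(s)H_{\delta'}(t)$ as $w,\delta,\delta'\to0$. After integration over $D^2$, we conclude that $\int_DH_\delta$ is Cauchy in $L^2$ and that $S_w$ has the same limit. The choice $\gamma_s=1$ also proves that $L$ exists. ∎

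We apply the lemma to (A.2). Both $\xi_i$ and $\{\bar V_i-V(s_i)\}/\epsilon$ are linear in $\eta_i$. Thus $\psi_i=\Psi(V(s_i)/\epsilon,\eta_i)$, where $\Psi=A/\{B+(x+\widetilde M)^2\}$ and $|\widetilde M|\le C\|\eta\|$. The envelope condition follows from
$$|\Psi|\le\frac{1+B}{1+(x+\widetilde M)^2}\le\frac{2(1+B)(1+\widetilde M^2)}{1+x^2}.$$
Definition 1 supplies the continuity where it is needed, and (4) gives $\gamma=\pi G$. The one-site form of (A.3) also gives $\mathbb E|\psi_i|\le C\epsilon$, which we use later.

*Rough models.* The modulus of continuity of $R$ at scale $w$ is $O(w^{\min(2\nu,1)})=o(\epsilon)$. Since $R$ is smooth away from zero, $\operatorname{cov}(\eta_{i(s)},\eta_{i(t)})=O(w^2/\epsilon^2)\to0$ for $s\ne t$. For $\nu<1$, $P_\eta$ is nonsingular. Lemma 1(a) proves part (a).

*Smooth models.* It remains to show that
$$L[\gamma]=\int_{\mathcal Z}\frac{\gamma}{\|\nabla V\|}\,d\mathcal H^1,$$
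where we regard $\gamma$ as a function of $\nabla Z\in\mathbb R^4$. Suppose first that $\gamma$ is continuous and has compact support in $\{\nabla V\neq0\}$. By Fubini's theorem, $\{V=0\}\cap\partial D$ has length zero almost surely. The implicit function theorem then shows that the integral of $\gamma/\|\nabla V\|$ over $\{V=x\}\cap D$ is continuous at $x=0$. The coarea formula gives the identity.

For such $\gamma$, both sides have mean $f(0)\,\mathbb E\gamma(\nabla Z)$, because $V(s)$ and $\nabla Z(s)$ are independent. This identifies the mean measure of the right side. Hence, for general $\gamma$, each side has $L^1$ norm at most $f(0)\,\mathbb E|\gamma(\nabla Z)|$. Approximation in $L^1$ of the law of $\nabla Z$ extends the identity to $\gamma=\pi G$. This proves (b) and the formula for the mean.

*The remaining claims.* The Cameron–Martin space of $V$ contains a finite sum of translates of $R$ that is strictly positive on $D$. Adding a large multiple of it gives an equivalent law under which $V>0$ on $D$ with positive probability. The same event therefore has positive probability under the original law, and both limits vanish on it.

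For Lin's sample coefficient, diagonalize $\Sigma$ by a rotation through an angle $\vartheta$, with eigenvalues $\lambda_1,\lambda_2$. Then $B=\lambda_1Q_1+\lambda_2Q_2$, where $Q_1,Q_2$ are positive, independent and identically distributed. Moreover, $A$ equals $\sin2\vartheta\,(\lambda_1Q_1-\lambda_2Q_2)$ plus a term that is odd in either principal component. Hence
$$\kappa=\pi\sin2\vartheta\;\mathbb E\frac{\lambda_1Q_1-\lambda_2Q_2}{\sqrt{\lambda_1Q_1+\lambda_2Q_2}}.$$
The expectation is strictly increasing in $\lambda_1$ and vanishes at $\lambda_1=\lambda_2$. So $\kappa$ has the sign of $(\lambda_1-\lambda_2)\sin2\vartheta=2\rho_{12}\sigma_1\sigma_2$. ∎

### Proof of Theorem 2

Put $\alpha=\min(\nu,1-\nu)$ and $\beta=\nu+4\alpha$. Then $\beta>2$ in case (b), and $\beta<2$ in cases (a) and (c).

**Step 1: decomposition by scale.** Let $\phi(r)=(1+4r)(1-r)_+^4$, which is a $C^2$ correlation function in the plane. The following representation is a scale mixture of the kind studied by Gneiting (1999).

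**Lemma 2.** *For $\nu<1$, there is a bounded, continuous, positive function $\omega$ on $[0,\infty)$ such that $R=R_0$, where*
$$R_\ell(r)=\int_\ell^\infty\phi(r/y)\,y^{2\nu-1}\omega(y)\,dy.$$
*If $\bar r=\max(\|h\|,\ell)\in(0,3]$, then, as functions of $h$,*
$$1-R_\ell\ge c\,\bar r^{2\nu},\qquad\|\nabla R_\ell\|\le C\bar r^{2\nu-1},\qquad\|\nabla^2R_\ell\|\le C\bar r^{2\nu-2}.\tag{A.4}$$

*Proof.* Let $T_\nu$ be a gamma variable with shape $\nu$ and unit scale. Then $\mathcal M_\nu(r)=\mathbb E\exp\{-r^2/(4T_\nu)\}$. Also $T_\nu$ has the law of $B_0T_{3/2}$, where $B_0$ is an independent $\mathrm{Beta}(\nu,3/2-\nu)$ variable. Differentiation in $r$ shows that $\mathcal M_{3/2}(r)=(1+r)e^{-r}=\mathbb E\phi(r/T_6)$.

Thus $R$ is a mixture of the functions $\phi(r/y)$, with $y$ distributed as $T_6\sqrt{B_0}/a$. Its density is $y^{2\nu-1}\omega(y)$, where
$$\omega(y)=c\int_{ay}^\infty z^4(z^2-a^2y^2)^{1/2-\nu}e^{-z}\,dz .$$
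This function has the stated properties. Only scales $y\ge\bar r$ contribute to $R_\ell(\|h\|)$, which gives the first bound in (A.4). The others follow by integrating the bounds $C\|h\|/y^2$ and $C/y^2$ for the gradient and Hessian of $\phi(\|h\|/y)$. ∎

We can therefore realize $Z$ together with Gaussian fields $Z_\ell$, all with mean $(\mu_1,\mu_2)^\top$, such that $Z_0=Z$ and $Z_\ell,Z_{\ell'}$ have cross-covariance $\Sigma R_{\max(\ell,\ell')}$. Let $\mathcal G_\ell=\sigma(Z_{\ell'}:\ell'\ge\ell)$. These $\sigma$-fields increase as $\ell\downarrow0$, and $Z$ is measurable with respect to their limit. The remainder $Z-Z_\ell$ is independent of $\mathcal G_\ell$ and has range $\ell$.

Let $Z'$ be $Z_\ell$ plus an independent copy of this remainder, and mark quantities computed from $Z'$ with a prime. The cross-covariance of $Z$ and $Z'$ is $\Sigma R_\ell$. For $\ell=0$ we have $Z'=Z$.

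**Step 2: two windows.** For each $x$, the function $\psi(x,\xi)$ is odd in $\xi^X$ and odd in $\xi^Y$. It is therefore even in $\xi$, and it has mean zero under $\mathcal N(0,\Sigma\otimes\Omega_w)$ because $\rho_{12}=0$. The next lemma adapts the familiar bound for functions of Hermite rank two (Breuer and Major, 1983) to the presence of a level variable.

**Lemma 3.** *Let $(v,\tilde v,\xi,\tilde\xi)$ be Gaussian, with $\xi\sim\mathcal N(0,\Sigma\otimes\Omega_w)$ and $\tilde\xi\sim\mathcal N(0,\Sigma\otimes\Omega_{\tilde w})$. Let $(v,\tilde v)$ have nonsingular covariance $K$, and let $\zeta$ be this pair after centering and multiplication by $K^{-1/2}$. Suppose that*
$$\operatorname{cov}(\zeta,\xi)=\theta P_1,\qquad\operatorname{cov}(\zeta,\tilde\xi)=\tilde\theta P_2,\qquad\operatorname{cov}(\xi,\tilde\xi)=\theta\tilde\theta P_3,$$
*with $\|P_j\|\le C_0$. There are $\theta_0>0$ and $C$, depending only on $C_0$ and the model, such that for $0<\theta,\tilde\theta\le\theta_0$,*
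$$\mathbb E\big[\psi(v/w^\nu,\xi)\,\psi(\tilde v/\tilde w^\nu,\tilde\xi)\big]=\frac{(w\tilde w)^\nu\,\theta^2\tilde\theta^2}{\sqrt{\det K}}\,J,\qquad|J|\le C.$$
*Moreover, $J$ converges if $w,\tilde w,\theta,\tilde\theta\to0$, the means are fixed, the $P_j$ converge, and $K$ has a nonsingular limit.*

*Proof.* Let $\varphi_{t,\tilde t}$ be the density of $(\zeta,\xi,\tilde\xi)$ with $(\theta,\tilde\theta)$ replaced by $(t,\tilde t)$. For small $\theta_0$ and $|t|,|\tilde t|\le\theta_0$, its covariance is uniformly bounded and uniformly positive definite. Its derivatives in $(t,\tilde t)$ up to order four are then bounded by $C\exp\{-c(\|\xi\|^2+\|\tilde\xi\|^2)\}$.

The expectation equals $(w\tilde w)^\nu(\det K)^{-1/2}I(\theta,\tilde\theta)$, where
$$I(t,\tilde t)=\int\psi(x,\xi)\,\psi(\tilde x,\tilde\xi)\,\varphi_{t,\tilde t}\big(\zeta(w^\nu x,\tilde w^\nu\tilde x),\xi,\tilde\xi\big)\,dx\,d\tilde x\,d\xi\,d\tilde\xi.$$
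Changing the sign of $t$ amounts to changing the sign of $\xi$, so $I$ is even in $t$. At $t=0$, $\xi$ is independent of the other variables, so $I(0,\tilde t)=0$. The same statements hold for $\tilde t$. Taylor's formula in each variable gives
$$J=\frac{I(\theta,\tilde\theta)}{\theta^2\tilde\theta^2}=\int_0^1\!\!\int_0^1(1-y)(1-\tilde y)\,(\partial_t^2\partial_{\tilde t}^2I)(y\theta,\tilde y\tilde\theta)\,dy\,d\tilde y.$$
Since $|\psi(x,\xi)|\le(1+\|\xi\|^2)/(1+x^2)$, the bound follows. Dominated convergence gives the last claim. ∎

Apply the lemma to $(\bar V_i,\bar V_j',\xi_i,\xi_j')$, with $0\le\ell\le1$. Put $\bar r=\max(\|s_i-s_j\|,\ell)$ and $\bar n=\bar r/w$. Suppose first that $\bar n$ exceeds a large constant.

The variables $\bar V_i+\bar V_j'$ and $\bar V_i-\bar V_j'$ are uncorrelated. The first has variance bounded below, because $R_\ell\geq0$. By (A.4), the second has standard deviation at least $c\bar r^\nu-C\epsilon\ge c\bar r^\nu/2$. Hence $\|K^{-1/2}\|$ and $(\det K)^{-1/2}$ are at most $C\bar r^{-\nu}$. The entries of $\epsilon\xi_i$ are averages of increments within a window, so
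$$\operatorname{cov}(\xi_i,\bar V_i)=O(w^\nu),\qquad \operatorname{cov}(\xi_i,\bar V_j')=O(w^{1-\nu}\bar r^{2\nu-1}),\qquad \operatorname{cov}(\xi_i,\xi_j')=O(\bar n^{2\nu-2}).$$
The same bounds hold with the windows interchanged. After multiplication by $\bar r^{-\nu}$, the first two are $O(\bar n^{-\nu})$ and $O(\bar n^{\nu-1})$. Lemma 3 thus applies with $\theta=\tilde\theta=\bar n^{-\alpha}$. For bounded $\bar n$, we use $|\psi_j'|\le1$ and $\mathbb E|\psi_i|\le C\epsilon$ instead. In all cases, uniformly in $\ell$,
$$|\mathbb E\psi_i\psi_j'|\le Cw^\nu(1+\bar n)^{-\beta}.\tag{A.5}$$

**Step 3: the mixed normal limit.** Suppose that $\beta>2$. Put $W=w^{1-\nu/2}\sum_i\psi_i=w^{-1-\nu/2}\widehat\rho_1$. Fix $\Lambda>0$ and take $\ell=\Lambda w$. Given $\mathcal G_\ell$, the fields $Z$ and $Z'$ are independent and identically distributed. Therefore (A.5) gives
$$\mathbb E\big(\mathbb E[W\mid\mathcal G_\ell]\big)^2=w^{2-\nu}\sum_{i,j}\mathbb E\psi_i\psi_j'\le C\sum_{n\in\mathbb Z^2}\{1+\max(\|n\|,\Lambda)\}^{-\beta}=:d_\Lambda,\tag{A.6}$$
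and $d_\Lambda\to0$ as $\Lambda\to\infty$.

Write $i+n$ for the window centered at $s_i+wn$. Since the remainder has range $\ell$,
$$\operatorname{var}(W\mid\mathcal G_\ell)=\sum_{\|n\|\le\Lambda+2}\mathbb E\Big[\frac1{\epsilon p}\sum_i\psi_i(\psi_{i+n}-\psi_{i+n}')\Bigm|\mathcal G_\ell\Big].$$
Including the terms for which window $i+n$ lies outside $D$ changes this by $O(w)$ in $L^1$.

We apply Lemma 1(a) to each inner sum. Let $\eta_i$ list $\{Z(t)-Z(s_i)\}/\epsilon$ and $\{Z'(t)-Z(s_i)\}/\epsilon$ over the pixels $t$ of the two windows. Its covariance converges, by dominated convergence in
$$\epsilon^{-2}\{1-R_\ell(wr)\}=\int_0^\infty\{1-\phi(r/y)1_{y>\Lambda}\}\,y^{2\nu-1}\omega(wy)\,dy.$$
The two decorrelation conditions hold as before, because $\sup|R-R_\ell|=O(\epsilon^2)$ and $R_\ell=R$ beyond distance $\ell$. The summand is bounded by $2|\psi_i|$. For each $\eta$, it is jointly continuous at $(x,\eta)$ for all but finitely many $x$.

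Martingale convergence gives $\mathbb E[L\mid\mathcal G_\ell]\to L$. Thus, for a constant $\tau_\Lambda^2\ge0$,
$$\operatorname{var}(W\mid\mathcal G_\ell)\to\tau_\Lambda^2L\quad\text{in }L^1.\tag{A.7}$$
Lemma 1(a) and stationarity also give $\epsilon^{-1}\mathbb E\psi_i\psi_{i+n}\to c_nf(0)$. By (A.5) with $\ell=0$, the series $\sum_nc_n$ converges absolutely and $\mathbb EW^2\to\tau^2f(0)$. Comparison with (A.6) and (A.7) yields
$$0\le\tau^2-\tau_\Lambda^2\le d_\Lambda/f(0).\tag{A.8}$$

Now apply (A.1), conditionally on $\mathcal G_\ell$, to $Y_i=w^{1-\nu/2}(\psi_i-\mathbb E[\psi_i\mid\mathcal G_\ell])$. The degree of the graph depends only on $\Lambda$, and $\sum_i\mathbb E|Y_i|^3\le Cw^{1-\nu/2}\to0$. With (A.7), this shows that the conditional characteristic function of $W-\mathbb E[W\mid\mathcal G_\ell]$ tends to $\exp(-t^2\tau_\Lambda^2L/2)$ in $L^1$.

Let $\Theta$ be a function of $Z$ with $|\Theta|\le1$. Since $\mathbb E[\Theta\mid\mathcal G_\ell]\to\Theta$ in $L^1$, (A.6) gives
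$$\limsup_{w\to0}\big|\mathbb E[\Theta e^{\mathrm itW}]-\mathbb E[\Theta e^{-t^2\tau_\Lambda^2L/2}]\big|\le|t|\sqrt{d_\Lambda}.$$
Letting $\Lambda\to\infty$ and using (A.8) proves the stable convergence.

To see that $\tau^2>0$, take $\Lambda=1/(2k)$. The remainder is then independent across pixels, so
$$\tau_\Lambda^2f(0)=\lim_{w\to0}(2\epsilon)^{-1}\mathbb E(\psi_i-\psi_i')^2.$$
By Lemma 1(a), $\tau_\Lambda^2$ is the integral of the corresponding half squared difference with respect to $dx\otimes P_\eta$. Each of $\xi_i$ and $\xi_i'$ contains its own independent pixel noise, whose variance has a positive limit. Their joint limit law is therefore nonsingular, and $A(\xi)$ and $A(\xi')$ have opposite signs with positive probability. On that event the integrand is positive. Hence $\tau^2\ge\tau_\Lambda^2>0$, which completes part (b).

**Step 4: convergence in the outer ranges.** Suppose that $\beta<2$, and put $F_w(s)=w^{-\nu-2\alpha}\psi_{i(s)}$. The exponent $\nu+2\alpha$ equals $3\nu$ in (a) and $2-\nu$ in (c). By (A.5),
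$$|\mathbb EF_w(s)F_w(t)|\le C\|s-t\|^{-\beta}.\tag{A.9}$$

Fix $\delta>0$ with $1/\delta$ an integer, and let $\|s-t\|\ge\delta$. Consider the window of side $w$ containing $s$ and the window of side $\tilde w$ containing $t$. As $w,\tilde w\to0$, the covariance $K$ of their means $\bar V,\tilde V$ has a nonsingular limit. The expansion of $R$ at zero and its smoothness elsewhere show that
$$w^{-\nu}\operatorname{cov}(\xi,\bar V),\qquad w^{\nu-1}\operatorname{cov}(\xi,\tilde V),\qquad (w\tilde w)^{\nu-1}\operatorname{cov}(\xi,\tilde\xi)$$
converge, as do their counterparts for the other window. These quantities and $K^{-1}$ are bounded uniformly over such $s,t$. Lemma 3, with $\theta=w^\alpha$ and $\tilde\theta=\tilde w^\alpha$, shows that $\mathbb EF_w(s)F_{\tilde w}(t)$ converges boundedly on this set.

Partition $D$ into squares of side $\delta$. Pairs of squares that do not touch make a convergent contribution to $\mathbb E[\int_DF_w\int_DF_{\tilde w}]$. There are at most $9\delta^{-2}$ other pairs. By Cauchy–Schwarz and (A.9), each contributes at most $C\delta^{4-\beta}$. Their total, $C\delta^{2-\beta}$, can be made arbitrarily small. So the expectation has a limit as $w,\tilde w\to0$, and $\int_DF_w$ is Cauchy in $L^2$.

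**Step 5: identification of the limits.** The Cameron–Martin space of a Matérn field is a Sobolev space, in which smooth compactly supported functions are dense. The density of the shifted law is square-integrable. Hence $\mathbb E_g$ of the limit equals $\lim\int_D\mathbb E_gF_w$.

Under the shift, let $f_i$ be the density of $\bar V_i$. Uniformly in $i$,
$$f_i^{(j)}(0)=f^{(j)}(g_2(s_i)-g_1(s_i))+o(1),\qquad j=0,1,2,$$
$$\mathbf a:=\mathbb E_g\xi_i=w^{1-\nu}\big\{(u^\top\nabla g_1(s_i),\,u^\top\nabla g_2(s_i))_u+o(1)\big\},$$
$$\mathbf c:=\operatorname{cov}(\xi_i,\bar V_i)=w^\nu\{(\sigma_1^2b,\,-\sigma_2^2b)+o(1)\}.$$
Here $b\in\mathcal E$ is obtained by centering the array $-c_Rm^{-1}\sum_{u'}\|u-u'\|^{2\nu}$. Moving $u$ from a corner to the next pixel in its row replaces, in every row, one horizontal offset of $k-1$ pixels by an offset of one pixel. Since $k\ge3$, the sum strictly decreases, so $b\ne0$.

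Let $\varphi_w$ be the density of $\mathcal N(0,\Sigma\otimes\Omega_w)$. Differentiating a Gaussian density in an off-diagonal covariance is the same as differentiating it in the two corresponding coordinates. The joint density of $(\bar V_i,\xi_i)$ therefore has the Taylor expansion
$$\sum_{j=0}^2\frac1{j!}\big\{(\mathbf c\,\partial_v-\mathbf a)^\top\nabla_\xi\big\}^j\big[f_i(v)\varphi_w(\xi)\big]+O\big((\|\mathbf a\|+\|\mathbf c\|)^3e^{-c\|\xi\|^2}\big).$$
Integrate it against $\psi(v/\epsilon,\xi)$. Since $\psi$ is odd in each of $\xi^X$ and $\xi^Y$, the only terms of the sum that survive have one derivative in each. Substituting $v=\epsilon x$ and using (4), we obtain, uniformly in $i$,
$$\mathbb E_g\psi_i=\pi w^\nu\big\{f_i''(0)\,Q(\mathbf c^X,\mathbf c^Y)+f_i(0)\,Q(\mathbf a^X,\mathbf a^Y)+O(w)+o(w^{2\alpha})\big\}.\tag{A.10}$$
The term $O(w)$ contains the products of $\mathbf a$ and $\mathbf c$. With $\varphi_0$ the limit of $\varphi_w$, the bilinear form $Q$ is
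$$Q(e,e')=\int G(\xi)\,(e^\top\nabla_{\xi^X})(e'^\top\nabla_{\xi^Y})\varphi_0(\xi)\,d\xi.$$

Take an orthonormal eigenbasis of $\Omega$ on $\mathcal E$, with eigenvalues $\lambda_j$. The coordinates of $\xi$ are then independent and symmetric, so the off-diagonal terms of $Q$ vanish and
$$Q(e,e')=\frac{2}{m\sigma_1^2\sigma_2^2}\sum_j\frac{e_je_j'}{\lambda_j^2}\;\mathbb E\frac{(\xi_j^X\xi_j^Y)^2}{\sqrt{B(\xi)}}.$$
Thus $Q$ is positive definite. It is also invariant under the symmetries of the square grid. Hence $Q((u^\top z)_u,(u^\top z')_u)=q_0\,z^\top z'$ for some $q_0>0$.

For $\nu<2/5$, dividing (A.10) by $w^{3\nu}$ leaves only the first term in the limit. This gives the formula in (a), with $\kappa_1=\pi\sigma_1^2\sigma_2^2Q(b,b)>0$. For $\nu>2/3$, dividing by $w^{2-\nu}$ leaves only the second term. This gives the formula in (c), with $\kappa_2=\pi q_0>0$. Both formulas depend on $g$, so neither limit is constant. ∎
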